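# Uncomputable corrections to upper bounds on algebraic connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Boyd bound the algebraic connectivity of a family of graphs by optimizing over the convex hull of its Laplacians. We find the second-order error of this bound for dense block families. Here the nodes form a fixed number of blocks of size $N$, and each node of block $i$ has at most $P_{ij}N$ neighbors in block $j$, where $0\le P_{ij}<1$. The error is $(\gamma(P)+o(1))\sqrt N$, where $\gamma(P)$ is given by an eigenvalue minimization over matrices of unrestricted size. The main step is a construction that turns any feasible matrix into graphs. Combining it with the theorem MIP\* = RE, we show that, when the number of blocks is part of the input, no algorithm approximates $\gamma(P)$. Nor can an algorithm list the rational $P$ for which the bound can be lowered by a positive multiple of $\sqrt N$. For the four-block ring family of Ghosh and Boyd, at any fixed density, we find the correction in closed form.

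## 1. Introduction

Consider a simple graph on $n$ nodes, with adjacency matrix $A$, degrees $d_v$ and Laplacian $L=\operatorname{diag}(d)-A$. Its algebraic connectivity is $\lambda_2(L)$, the second smallest eigenvalue. Given a family of such graphs, let $\lambda^\star$ be the largest algebraic connectivity in the family, and let $\bar\lambda$ be the maximum of $\lambda_2$ over the convex hull of its Laplacians. Ghosh and Boyd [6] observed that $\lambda^\star\le\bar\lambda$, and used symmetry to evaluate $\bar\lambda$ for several families with block structure. We ask how much can be subtracted from this bound.

Let $P$ be a symmetric $k\times k$ matrix with entries in $[0,1)$. Divide $n=kN$ nodes into blocks $S_1,\dots,S_k$ of size $N$. We study two families:

- $\mathcal D_N(P)$, in which each node of $S_i$ has at most $P_{ij}N$ neighbors in $S_j$;
- the larger family $\mathcal E_N(P)$, in which at most $P_{ij}N^2$ ordered pairs in $S_i\times S_j$ are adjacent.

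Throughout, $P$ is fixed and $N\to\infty$.

Let $\rho_i=\sum_jP_{ij}$ and $\rho=\min_i\rho_i$, and call block $i$ *critical* if $\rho_i=\rho$. Let $\mu$ be the second smallest eigenvalue of $\operatorname{diag}(\rho_i)-P$, with $\mu=\infty$ if $k=1$. Put $V_{ij}=P_{ij}(1-P_{ij})$, and let $V_*$ be the principal submatrix of $V$ on the critical blocks.

A *model* for a symmetric nonnegative matrix $V$ is a real symmetric block matrix $H=(H_{ij})$, with blocks of any common size $D\times D$, such that

$$\operatorname{Tr}H_{ii}=0,\qquad \|H_{ij}\|_F^2=DV_{ij}. \tag{1}$$

Define $\gamma(P)=0$ if $\mu<\rho$, and otherwise

$$\gamma(P)=\inf\{\lambda_{\max}(H)\mid H\text{ is a model for }V_*\}.$$

Our first result, proved in Section 2, is that *for the family $\mathcal D_N(P)$,*

$$\lambda^\star=\bar\lambda-(\gamma(P)+o(1))\sqrt N. \tag{2}$$

Let $\mathcal C$ be the *completely positive semidefinite cone*. It consists of the matrices $(\operatorname{Tr}Y_iY_j)$, where the $Y_i$ are positive semidefinite matrices of any common size. We also show that *if $\mu\ge\rho$ and all entries of $P$ are positive, then*

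$$\gamma(P)=0\iff V_*\in\overline{\mathcal C}. \tag{3}$$

Our second result is proved in Section 3.3. *From a Turing machine one can compute a rational $c>0$ and a finite list of symmetric rational matrices $P$, with entries in $(0,1)$, such that the following holds for both $\mathcal D_N(P)$ and $\mathcal E_N(P)$:*

$$\begin{aligned}&\text{if the machine halts, then }\bar\lambda-\lambda^\star=o(\sqrt N)\text{ for some listed }P;\\ &\text{otherwise, }\bar\lambda-\lambda^\star\ge(c-o(1))\sqrt N\text{ for every listed }P.\end{aligned} \tag{4}$$

So no algorithm computes $\gamma(P)$ to a requested accuracy. Moreover, the rational $P$ with $\liminf(\bar\lambda-\lambda^\star)/\sqrt N>0$ are not recursively enumerable, for either family. If they were, we could confirm that a machine does not halt by waiting for its whole list to appear. Thus $\bar\lambda$ is easy to evaluate, but any sound computable hierarchy of asymptotic bounds misses a valid improvement of order $\sqrt N$ for some family.

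### 1.1. Previous work

For sparse regular graphs, the Alon–Boppana theorem [14] gives a square-root correction to the bound. For recent exact results on sparse graphs with a given number of edges, see [4]. In the other direction, spectral rounding [10,12] turns a weighted graph into an unweighted one with a loss of order $\sqrt{\bar\lambda}$, while meeting side constraints approximately. It does not identify the constant for a given family.

For dense regular graphs, the known corrections have order $n^{1/3}$ at densities below $1/2$, and $n^{1/4-o(1)}$ far from Turán graphs. Algebraic examples match these at special densities; see [15] and [9, §1.4]. Our upper bounds, like those in [9], use the fact that an adjacency matrix equals its entrywise square.

The closest construction to ours is that of Alexeev, Jasper and Mixon [1]. They obtain $\pm1$ matrices with condition number $1+o(1)$ by randomly rounding a flat orthogonal matrix. This corresponds to two blocks joined with density $1/2$, and we borrow their rounding idea. We also use mutually unbiased bases from quadratic forms [3], partial spreads [5], and two ideas from quantum computation: the correction of known random signs [16], and generation by irrational rotations [17].

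The cone $\mathcal C$ was introduced in [13], and its relation to nonlocal games is developed in [18]. The undecidability that we transfer to graphs is due to Ji, Natarajan, Vidick, Wright and Yuen [8]. Earlier undecidability results for large graphs concern homomorphism densities [7] and local statistics [2]. In our setting the leading term is explicit, and undecidability first appears at order $\sqrt N$.

## 2. The method

We write $J$ for an all-ones matrix, and $\Pi$ for the orthogonal projection onto the vectors that sum to zero on each block. Since $\lambda_2\le n$, every graph satisfies

$$L+J\succeq\lambda_2I,\qquad\text{and hence}\qquad d_v\ge\lambda_2-1. \tag{5}$$

### 2.1. The leading term

Both families are invariant under permutations within blocks. By [6, §2.2], $\bar\lambda$ is attained by a weighted graph whose weights are constant on each pair of blocks. These weights are at most $P_{ij}+O(1/N)$. Averaging a union of regular and biregular graphs in $\mathcal D_N(P)$ gives weights $P_{ij}-O(1/N)$.

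Since $\lambda_2$ is monotone in the weights, $\bar\lambda=\lambda_2(\bar L)+O(1)$, where

$$\bar L=N\operatorname{diag}(\rho_i)\otimes I-P\otimes J.$$

On the range of $\Pi$, this matrix has eigenvalues $N\rho_i$. On block-constant vectors it acts as $N(\operatorname{diag}(\rho_i)-P)$. So, for both families,

$$\bar\lambda=N\min\{\rho,\mu\}+O(1). \tag{6}$$

### 2.2. Models

Suppose that $H$ is a model for $V'$, and $V'\le V$ entrywise. With $\Delta_{ij}=(V_{ij}-V'_{ij})^{1/2}$, the matrix

$$H\otimes I_2+\Delta\otimes I_D\otimes\operatorname{diag}(1,-1) \tag{7}$$

is a model for $V$. Its largest eigenvalue is at most $\lambda_{\max}(H)+\|\Delta\|$. Taking $H=0$ shows that models exist, so $0\le\gamma(P)<\infty$.

The cone $\mathcal C$ consists exactly of the matrices $(\|C_{ij}\|_F^2)$, where $C$ is a positive semidefinite block matrix. Indeed, if $C_{ij}=U_i^{\mathrm T}U_j$, we take $Y_i=U_iU_i^{\mathrm T}$. Conversely, we take $U_i=Y_i^{1/2}$.

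We can now prove (3). If $H\preceq\theta I$ is a model for $V_*$, then $C=(\theta I-H)/\sqrt D$ shows that $V_*+\theta^2I\in\mathcal C$. This gives one implication.

For the other, let $V_*\in\overline{\mathcal C}$. Its entries are positive, so it is a limit of matrices $V'\in\mathcal C$ with $V'\le V_*$. Let $C\succeq0$ represent $V'$, and pad its blocks with zeros to a large size $D$. Then

$$H=-\sqrt D\,C+D^{-1/2}\operatorname{diag}(\operatorname{Tr}C_{ii})\otimes I$$

is a model for $V'-\operatorname{diag}((\operatorname{Tr}C_{ii})^2/D)$, and $\lambda_{\max}(H)=O(D^{-1/2})$. Applying (7), and letting $D\to\infty$ and then $V'\to V_*$, gives $\gamma(P)=0$.

### 2.3. The improved bound

We prove the upper bound in (2). We may assume $\mu\ge\rho$. Take an optimal graph in $\mathcal D_N(P)$ and write $\lambda^\star=\rho N-\theta$. By (6), $\theta\ge-O(1)$. We may also assume $\theta\le(\gamma(P)+1)\sqrt N$. By (5), each node of a critical block $S_i$ then has $P_{ij}N-O(\sqrt N)$ neighbors in $S_j$.

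Let $E$ be the restriction of $\Pi A\Pi$ to the critical blocks. If $x=\Pi x$ is supported on these blocks, then

$$\lambda^\star\|x\|^2\le x^{\mathrm T}Lx\le\rho N\|x\|^2-x^{\mathrm T}Ax.$$

Hence $\lambda_{\max}(E)\le\theta+O(1)$.

The degree estimate shows that the entries of $E$ differ from those of $A-P\otimes J$ by $O(N^{-1/2})$. Therefore

$$\|E_{ij}\|_F^2=(V_{ij}+o(1))N^2,\qquad\operatorname{Tr}E_{ii}=O(N).$$

Also, $E_{ij}=0$ when $V_{ij}=0$. Subtract $(\operatorname{Tr}E_{ii}/N)I$ from each diagonal block, and multiply by a suitable factor $(1-o(1))N^{-1/2}$. The result is a model for some $V'\le V_*$, with $V'\to V_*$. By (7), $\gamma(P)\le\theta/\sqrt N+o(1)$, as required.

### 2.4. Reshaping the entries

For the lower bound, we must make the entries of a model two-valued without raising its eigenvalues. Fix a diagonal $k\times k$ matrix $\Theta\succeq0$, and write $\Theta_N=\Theta\otimes I_N$. We call a symmetric matrix $K$ with block size $N$ *dominated* if $K\preceq\Theta_N$.

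Our tool is the following lifting operation, established in the appendix. Let $T$ be a finite vector space over $\mathbf F_2$. For $t\in T\setminus\{0\}$, let $K_t$ be dominated matrices with zero diagonal on a common index set $\Omega$. Choose arbitrary signs $\sigma_t(\alpha,\beta)=\sigma_t(\beta,\alpha)$. *For every sufficiently large power of four $Q$, there are dominated matrices $\tilde K_t$ on $\Omega\times\{1,\dots,Q\}$ with*

$$\tilde K_t(\alpha\xi,\beta\eta)=Q^{-1/2}\sigma_t(\alpha,\beta)K_t(\alpha,\beta)\chi(t), \tag{8}$$

*where $\chi$ is a character of $T$ that depends only on $(\alpha,\xi,\beta,\eta)$.*

Here and below, an index lying over $\alpha$ belongs to the block of $\alpha$. If the $w_t$ are orthonormal vectors, then $\sum_t\tilde K_t\otimes w_tw_t^{\mathrm T}$ is also dominated. We will take the $w_t$ to be Fourier vectors, which turns the uncontrolled character $\chi$ into a harmless translation.

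Let $R\ge16$ be a power of four, and let $\mathbf F$ be the field of order $R$. Put $\psi(a)=(-1)^{\operatorname{tr}a}$, where $\operatorname{tr}$ is the trace to $\mathbf F_2$. The matrix $W=(R^{-1/2}\psi(al))_{a,l\in\mathbf F}$ is symmetric and orthogonal. We denote its columns by $w_l$.

A *system* is a tuple $(B_a)_{a\in\mathbf F}$ of dominated matrices with zero diagonal and common block size $N$. Its *profile* at $(\alpha,\beta)$ is the vector

$$h=\sqrt N\,(B_a(\alpha,\beta))_{a\in\mathbf F}.$$

Two vectors $h,h'$ are *equivalent* if there is an $s\in\mathbf F$ such that $|h'_a|=|h_{a+s}|$ for all $a$.

Suppose that each unordered pair of indices is given a target vector with the same norm as its profile, and let $\delta>0$. We claim that *there is a system on $\Omega\times\Xi$, with $|\Xi|$ a power of four, in which every profile over a given pair keeps its norm and is equivalent to a vector within distance $\delta$ of that pair's target.*

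To show this, we first describe one step. Choose a diagonal sign matrix $\Sigma$ separately for each unordered pair. Apply (8) with

$$T=\mathbf F_2\times\mathbf F^2,\qquad K_{(1,a,l)}=B_l,\qquad\sigma_{(1,a,l)}=\psi(al)\Sigma_{ll},$$

taking the other $K_t$ to be zero. The matrices

$$B'_a=\sum_l\tilde K_{(1,a,l)}\otimes w_lw_l^{\mathrm T}$$

form a system with block size $NQR$. Write $\chi(1,a,l)=\pm\psi(as_1+ls_2)$. The new profile at $(\alpha\xi c,\beta\eta c')$ has coordinates

$$\pm\psi(as_1)\,(W\Sigma h)_{a+s_2+c+c'}.$$

It is therefore equivalent to $W\Sigma h$.

This step can be iterated. If $h$ is equivalent to $y$ and $\Sigma$ is given, we can choose $\Sigma'$ so that $\Sigma'h$ is a translate of $\Sigma y$. Since $W$ turns translations into sign changes, $W\Sigma'h$ is equivalent to $W\Sigma y$. So, up to equivalence, we can apply to each original profile its own product $W\Sigma_{2m}\cdots W\Sigma_1$. Since $W^2=I$, these products can be padded to a common length.

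It remains to show that the closure of the set of such products, which is a compact group, acts transitively on spheres. It contains every $\Sigma$ and every $W\Sigma W$, and hence the reflections with normals $e_a$ and $w_0$. Their product rotates the plane of $e_a$ and $w_0$ through an angle $\phi$ with $2\cos\phi=4/R-2$. This number is not an algebraic integer, so the rotation has infinite order. The Lie algebra of the group thus contains $e_aw_0^{\mathrm T}-w_0e_a^{\mathrm T}$ for every $a$. By linearity it contains $xw_0^{\mathrm T}-w_0x^{\mathrm T}$ for every $x$. The exponentials of these matrices move $w_0$ to any unit vector, which proves the claim.

Finally, we assemble a system into a single matrix. Again choose $\Sigma$ for each pair, and apply (8) with

$$T=\mathbf F^2,\qquad K_{(s,sa)}=B_a,\qquad\sigma_{(s,sa)}=\Sigma_{aa}\qquad(s\ne0),$$

taking the other $K_t$ to be zero. Let $w_t$ now denote the columns of $W\otimes W$. Put $N'=NQR^2$ and

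$$Z=\sqrt{N'}\sum_{t\ne0}\tilde K_t\otimes w_tw_t^{\mathrm T}\preceq\sqrt{N'}\,\Theta_{N'}.$$

Write $\chi(t)=\psi(t\cdot f)$, $z=f+c+c'\in\mathbf F^2$ and $y=\Sigma h$. The entry of $Z$ at $(\alpha\xi c,\beta\eta c')$ is

$$\frac1R\sum_ay_a\sum_{s\ne0}\psi(s(z_1+az_2))=\sum_{a:\,z_1=az_2}y_a-\frac1R\sum_ay_a. \tag{9}$$

Suppose that $y$ is within distance $\delta$ of a vector $g$ whose coordinates sum to zero. If $z_2\ne0$, then (9) is within $2\delta$ of a coordinate of $g$. If $z_2=0$, it has absolute value at most $\sqrt R\,\delta$. Moreover, since $t\neq0$, each row of $Z$ sums to zero on each *cell*, meaning the $R^2$ indices obtained by varying $c'$.

### 2.5. Exploiting symmetry

Let $H$ be any model for $V$, and let $\Theta$ be diagonal with $H\preceq\Theta_D$. Then $\Theta\succeq0$, by (1). We claim that *there are graphs in $\mathcal D_N(P)$ with*

$$d_v=\rho_iN-o(\sqrt N)\quad(v\in S_i),\qquad A\preceq P\otimes J+\sqrt N\,\Theta_N\Pi+o(\sqrt N)I. \tag{10}$$

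Fix a small $\epsilon>0$. The constants in $O(\epsilon)$ and $O(\epsilon^{1/4})$ below depend only on $P$ and $\Theta$.

A traceless symmetric matrix is orthogonally similar to one with zero diagonal, so we may assume that $H$ has zero diagonal. Let $u_0=\lceil1/\epsilon\rceil$. For an integer $u\in[u_0,4u_0]$, consider the model $H\otimes I_u$, and let $\mathcal S$ be the group of permutations within its blocks. Choose a power of four $R\ge\max\{16,|\mathcal S|/\epsilon\}$. Form a system by listing the conjugate of $H\otimes I_u$ by each element of $\mathcal S$ exactly $\lfloor R/|\mathcal S|\rfloor$ times, and filling the remaining places with zero matrices. By (1), the profile at any two distinct indices in blocks $i$ and $j$ satisfies

$$\|h\|^2=(1+O(\epsilon))RV_{ij}.$$

Let $P'=\lfloor RP_{ij}\rfloor/R$. As the target for this pair, take a vector with $RP'$ coordinates equal to $1-P'$ and the rest equal to $-P'$, rescaled by $1+O(\epsilon)$ to have norm $\|h\|$. Its coordinates sum to zero. Apply Section 2.4 with $\delta=\epsilon/\sqrt R$, choosing the signs in (9) so that $y$ is within $\delta$ of a translate of the target.

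The resulting matrix $Z$ vanishes in the blocks where $P_{ij}=0$. Every entry of block $(i,j)$ is within $O(\epsilon)$ of $1-P_{ij}$, of $-P_{ij}$, or of $0$. The last alternative is needed only when $z_2=0$, or over the diagonal of the initial system. These cases make up at most a fraction $2\epsilon$ of each row.

The last choice of $Q$ is free, so we obtain all block sizes $N'=uD4^e$ with $e$ sufficiently large. For every large $N$, one of these lies in $[N,(1+\epsilon)N]$. Reduce each block to size $N$ by deleting whole cells and part of one more. Then

$$Z\preceq\sqrt{(1+\epsilon)N}\,\Theta_N,$$

and the sums of the rows of $Z$ over each block are bounded independently of $N$.

We now round twice, using the following fact from the appendix. Let $Y$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. Suppose that $\sum_wY_{vw}(1-Y_{vw})\le\kappa n$ for all $v$, where $n^{-1/2}\le\kappa\le1$. For large $n$ there is a symmetric $0/1$ matrix $A$, vanishing wherever $Y$ does, such that

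$$\|A-Y\|=O(\kappa^{1/4}\sqrt n),\qquad\Big|\sum_{w\in S_j}(A-Y)_{vw}\Big|\le\sqrt{\kappa n}\,\log n\quad\text{for all }v,j. \tag{11}$$

For a suitable constant $C$, the matrix $Y=P\otimes J+(1-C\epsilon)Z$ satisfies these hypotheses with $\kappa=O(\epsilon)$. Round it to $A'$, and put $E=\Pi(A'-P\otimes J)\Pi$. Then

$$E\preceq\sqrt N\,\big(\Theta_N\Pi+O(\epsilon^{1/4})I\big).$$

The entries of $E$ differ from those of $A'-P\otimes J$ by $O(N^{-1/2}\log N)$.

The second rounding corrects the degrees. Form $P\otimes J+(1-N^{-1/4})E$, and subtract $N^{-3/5}$ from each entry of the blocks where $P_{ij}>0$. In those blocks the row sums are exactly $P_{ij}N-N^{2/5}$, and the entries are

$$(1-N^{-1/4})A'_{vw}+N^{-1/4}P_{ij}+O(N^{-1/2}\log N).$$

The other blocks are zero. So (11) applies with $\kappa=O(N^{-1/4})$. The error is $O(N^{7/16})$ in norm and $O(N^{3/8}\log N)$ in the row sums. Erasing the diagonal gives a graph in $\mathcal D_N(P)$. Letting $\epsilon\to0$ slowly proves (10).

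To finish the proof of (2), take a model for $V_*$ and a number $\theta$ greater than its largest eigenvalue. Add zero blocks and apply (7) to obtain a model $H$ for $V$. Its restriction to the critical blocks has the same eigenvalues as before. By a Schur complement, $H$ is dominated if we take $\Theta_{ii}=\theta$ on the critical blocks and $\Theta_{ii}$ sufficiently large on the others.

Now (10) gives $L\succeq\bar L-\sqrt N\,\Theta_N\Pi-o(\sqrt N)I$. Therefore

$$\lambda_2(L)\ge\min\{\mu N,\ \rho N-\theta\sqrt N\}-o(\sqrt N).$$

If $\mu<\rho$, this is $\bar\lambda-o(\sqrt N)$. Otherwise, we let $\theta$ decrease to $\gamma(P)$. This proves (2).

## 3. Examples

### 3.1. Degree constraints

Take $k=1$ and $P=b\in(0,1)$. A positive scalar lies in $\mathcal C$, so $\gamma(P)=0$. The graphs of $\mathcal D_n(b)$ belong to the family of [6, §3.1], in which the $r$ largest degrees sum to at most $\lfloor rbn\rfloor$. The bound given there is $bn+O(1)$. It therefore cannot be lowered by any positive multiple of $\sqrt n$.

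### 3.2. Rings

The family of [6, §3.4] has $q$ sets of $p$ nodes arranged in a cycle. Edges lie within a set or between consecutive sets, and there are at most $m$ of them. Fix $q\ge4$ and $b\in(0,1)$, and let $m=\lfloor bqp^2\rfloor$. The bound is

$$\bar\lambda=(2m/n)(1-\cos(2\pi/q)).$$

For $q\ge5$, let $P$ be $b$ times the adjacency matrix of the cycle. Then $\mu=2b(1-\cos(2\pi/q))<\rho$. The subfamily $\mathcal D_p(P)$ shows that the error is $o(\sqrt n)$.

For $q=4$, we claim that

$$\lambda^\star=\frac{2m}n-(1+o(1))\sqrt{\frac{b(1-b)n}2}. \tag{12}$$

Merge opposite sets into two blocks $U,U'$ of size $N=2p$, and let $P=\begin{bmatrix}0&b\\b&0\end{bmatrix}$. The family contains $\mathcal D_N(P)$, and the model with $D=1$ gives $\gamma(P)\le\sqrt{b(1-b)}$. This proves the lower bound.

For the upper bound we must allow uneven degrees. Take an optimal graph, with $\lambda^\star=bN-\theta$ and $\theta=O(\sqrt N)$. Use the test vector equal to $1$ on one set, $-1$ on the opposite set, and $0$ elsewhere. It shows that at least $\lambda^\star N$ edges join $U$ to $U'$, so there are only $O(N^{3/2})$ other edges.

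Let $M=L-(\lambda^\star-1)I+P\otimes J$. By (5), its diagonal entries $\tau_v$ are nonnegative, and their mean is at most $\theta+1$. It follows that $M\mathbf 1_U$ and $M\mathbf 1_{U'}$ have $\ell_1$ norm $O(N^{3/2})$, with entries $O(N)$. Hence $M$ is within $O(N^{3/4})$, in Frobenius norm, of the positive semidefinite matrix $\Pi M\Pi$.

Fix $\epsilon>0$ and put $z_v=\sqrt N/(\tau_v+\epsilon\sqrt N)\le1/\epsilon$. Over $U\times U$, and over $U'\times U'$, we have

$$\sum z_vz_wM_{vw}=o(N^2),\qquad\sum z_vz_wM_{vw}^2\le(1+o(1))N^2.$$

These estimates are unaffected by exchanging $M$ and $\Pi M\Pi$. The Cauchy–Schwarz inequality, for $\Pi M\Pi$ and for its entrywise square, then gives the same estimates over $U\times U'$.

On $U\times U'$ we have $M_{vw}^2=b(1-b)+(2b-1)M_{vw}$. So the means of $z$ on the two blocks satisfy

$$b(1-b)\,\bar z_U\bar z_{U'}\le1+o(1).$$

By the inequalities between the harmonic, geometric and arithmetic means,

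$$(\theta+1)/\sqrt N+\epsilon\ge\sqrt{b(1-b)}-o(1).$$

Since $\epsilon$ is arbitrary, (12) follows.

### 3.3. Graphs that encode a game

We now prove (4). A *game* has two disjoint finite question sets, a rational distribution $\pi(x,y)$ on pairs of questions, a finite answer set, and a list of losing tuples $(x,a,y,b)$.

By the Schmidt decomposition, a finite-dimensional entangled strategy can be described by Hermitian matrices $K\succeq0$ and $E_{xa}\succeq0$, with $\|K\|_F=1$ and $\sum_aE_{xa}=I$ for every question $x$. It answers $(x,y)$ with $(a,b)$ with probability $\operatorname{Tr}(KE_{xa}KE_{yb})$. The *value* of the game is the supremum of the winning probabilities.

The theorem MIP\* = RE [8] gives an algorithm that converts a Turing machine into a game. The value is $1$ if the machine halts, and at most $1/2$ otherwise.

We first express this in terms of $\mathcal C$, following [18]. Let $g$ be the total number of questions, and let $r\ge2$ be the number of question–answer pairs. For matrices $Y_{xa}\succeq0$, put $K_x=\sum_aY_{xa}$, and let $K_0$ be a fixed one of the $K_x$. The quantity

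$$\Lambda=100g^2\sum_x\|K_x-K_0\|_F^2+8\sum_{\text{losing}}\pi(x,y)\operatorname{Tr}(Y_{xa}Y_{yb})-\|K_0\|_F^2$$

is a rational linear function of the $r\times r$ Gram matrix of the $Y_{xa}$. Let $\ell$ be the sum of the absolute values of its coefficients.

If the machine halts, take a strategy that loses with probability at most $1/16$, and put $Y_{xa}=K^{1/2}E_{xa}K^{1/2}$. The Gram matrix $X_0$ has entries in $[0,1]$, and $\Lambda(X_0)\le-1/2$. It lies in $\mathcal C$, since complex matrices can be replaced by their real forms divided by $\sqrt2$.

If the machine does not halt, then $\Lambda\ge0$ on $\mathcal C$. To see this, suppose that $\Lambda<0$, and normalize so that $\|K_0\|_F=1$. Then $\|K_x-K_0\|_F<1/(10g)$ for all $x$, and the sum over losing tuples is less than $1/8$. Put $K=K_0+\sum_x|K_x-K_0|$, using the matrix absolute value. Then

$$K\succeq K_x,\qquad\|K\|_F\le1.1,\qquad\operatorname{Tr}K_xK_y\ge0.79.$$

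On the range of $K$, the matrices $K^{-1/2}Y_{xa}K^{-1/2}$ sum to at most $I$ for each $x$. Add the remainder to any one answer. Together with $K/\|K\|_F$, this gives a strategy that wins with probability at least $(0.79-0.125)/1.21>1/2$, a contradiction.

Next we define the families. Let $X\succeq0$ be an $r\times r$ matrix of positive integers, with row sums $\nu_i$. Take $k=\sum_i\nu_i$ blocks, divided into groups of $\nu_1,\dots,\nu_r$ blocks. Define $P(X)$ by giving a pair of blocks from groups $i$ and $j$ the density

$$1-\frac{X_{ij}}{\nu_i\nu_j}\in(0,1).$$

Every row of $P(X)$ sums to $k-1$, and $J-P(X)\succeq0$. So all blocks are critical, $\mu\ge\rho$, and $\bar\lambda=n-N+O(1)$.

Fix an integer $s>(4r+4)\ell$. The list in (4) consists of the matrices $P(X)$ for which $\Lambda(X)<0$ and all entries of $X$ are at most $s+2r+1$. It is finite and computable.

Suppose that the machine halts. Rounding entrywise, put

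$$X=\lceil sX_0\rceil+J+2rI,\qquad X^\circ_{ij}=X_{ij}-\frac{X_{ij}^2}{\nu_i\nu_j}.$$

Both $X-sX_0$ and $X^\circ-sX_0$ have off-diagonal entries in $[0,2]$ and diagonal entries at least $2r$. They are therefore nonnegative combinations of the matrices $e_ie_i^{\mathrm T}$ and $(e_i+e_j)(e_i+e_j)^{\mathrm T}$, which lie in $\mathcal C$. Direct sums show that $\mathcal C$ is closed under addition, so $X,X^\circ\in\mathcal C$.

In particular $X\succeq0$. Also $\Lambda(X)\le-s/2+(2r+2)\ell<0$, so $P(X)$ is listed. Its matrix $V$ has entries $X^\circ_{ij}/(\nu_i\nu_j)$, so $V\in\mathcal C$. By (2) and (3), the error is $o(\sqrt N)$ for $\mathcal D_N(P)$. By (6), the same holds for $\mathcal E_N(P)$.

Now suppose that the machine does not halt, and let $P=P(X)$ be listed. It suffices to treat the larger family $\mathcal E_N(P)$. Take an optimal graph with as many edges as possible, and put

$$M=L+J-\lambda^\star I\succeq0.$$

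Off the diagonal, $M$ is the $0/1$ matrix of non-adjacent pairs. Adding edges cannot decrease $\lambda_2$, so the edge constraints are tight up to $O(1)$. Thus $M$ has $X_{ij}N^2+O(N)$ off-diagonal ones between groups $i$ and $j$. The mean of its diagonal is $\theta=\bar\lambda-\lambda^\star+O(1)$, which is $O(\sqrt N)$ by (2). By (5), each row contains at most $(1+o(1))N$ off-diagonal ones.

Delete the nodes with $M_{vv}>\sqrt N$. There are at most $n\theta/\sqrt N$ of them, so at most $(2+o(1))n\theta\sqrt N$ ones are lost. The squares of the remaining diagonal entries sum to at most $n\theta\sqrt N$. Let $N^2X'_{ij}$ be the squared Frobenius norm of the remaining submatrix between groups $i$ and $j$. By Section 2.2, $X'\in\mathcal C$, and

$$\sum_{i,j}|X_{ij}-X'_{ij}|\le\frac{3k\theta}{\sqrt N}+o(1).$$

Since $\Lambda(X')\ge0>\Lambda(X)$, the left side is at least $|\Lambda(X)|/\ell$. So (4) holds with $c$ equal to the minimum of $|\Lambda(X)|/(3k\ell)$ over the list, or with $c=1$ if the list is empty.

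The number of blocks in this argument grows with the machine. We do not claim undecidability for a fixed $k$, nor that formula (2) holds for $\mathcal E_N(P)$.

## 4. Bounds for the spectral radius

Ghosh and Boyd also bound the largest Laplacian eigenvalue $\lambda_n$ from below, by minimizing it over the convex hull [6, §4]. Taking complements acts on Laplacians by the affine map $L\mapsto nI-J-L$. On the convex hull,

$$\lambda_n(nI-J-L)=n-\lambda_2(L).$$

So the error of their lower bound for the complements of a family is exactly $\bar\lambda-\lambda^\star$. For the complements of $\mathcal D_N(P)$, it equals $(\gamma(P)+o(1))\sqrt N$. Statement (4) and its consequences hold for the complements of both families.

## Appendix

We first prove (8). It suffices to find orthogonal $Q\times Q$ matrices $U_{t\alpha}$ such that, for $t\ne0$ and $\alpha\ne\beta$,

$$(U_{t\alpha}^{\mathrm T}U_{t\beta})_{\xi\eta}=Q^{-1/2}\sigma_t(\alpha,\beta)\chi(t), \tag{13}$$

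where the character $\chi$ depends only on $(\alpha,\xi,\beta,\eta)$. Indeed, $U_t=\bigoplus_\alpha U_{t\alpha}$ commutes with $\Theta_N\otimes I_Q$. So $\tilde K_t=U_t^{\mathrm T}(K_t\otimes I_Q)U_t$ is dominated, and it satisfies (8). For $\alpha=\beta$, both sides of (8) vanish.

Let $\mathbf K$ be a field of characteristic two and order $q\ge|\Omega|$, and let $\psi=(-1)^{\operatorname{tr}}$ now denote its additive character. Choose distinct elements $a_\alpha\in\mathbf K$. Choose $\mathbf F_2$-linear maps $v,f_\alpha,g_\alpha:T\to\mathbf K$, with $v$ injective. For $z,\xi\in\mathbf K^2$, define

$$U_{t\alpha}(z,\xi)=q^{-1}\psi\big(va_\alpha z_1z_2+(v\xi_1+f_\alpha)z_1+(v\xi_2+g_\alpha)z_2\big),$$

where the three maps are evaluated at $t$. This matrix is orthogonal, since $v(t)\ne0$.

For $\alpha\ne\beta$, put $a=a_\alpha+a_\beta$, $f=f_\alpha+f_\beta$, $g=g_\alpha+g_\beta$ and $\zeta=\xi+\eta$. In the inner product of two columns, summation over $z_1$ forces $z_2=(v\zeta_1+f)/(av)$. This gives

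$$(U_{t\alpha}^{\mathrm T}U_{t\beta})_{\xi\eta}=q^{-1}\,\psi\!\left(\frac{v\zeta_1\zeta_2+g\zeta_1+f\zeta_2}a\right)\psi\!\left(\frac{fg}{av}\right).$$

The first factor $\psi(\cdot)$ is a character in $t$. So (13) holds with $Q=q^2$ and $\sigma=\psi(fg/(av))$.

Taking all $f_\alpha$ and $g_\alpha$ to be zero gives $\sigma\equiv1$, for every large power of four $Q$. Kronecker products of solutions of (13) multiply their sizes, signs and characters. It therefore suffices to produce, for one value of $Q$, a single minus sign at a prescribed $t_0$ and a prescribed pair $\{\alpha_0,\beta_0\}$.

Identify $T$ with the additive group of a field $\mathbf K_0$. Take $\mathbf K=\mathbf K_0(x)$, of degree at least $|T|$ over $\mathbf K_0$ and of order at least $|\Omega|$. The elements $1/(x+t)$, $t\in T$, are linearly independent over $\mathbf K_0$. Otherwise, clearing denominators would give a nonzero polynomial of degree less than $|T|$ that vanishes at $x$. Since the trace form is nondegenerate, there is a $y\in\mathbf K$ such that $\psi(y/(x+t))=-1$ exactly when $t=t_0$.

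Choose a linear map $\varphi:T\to\mathbf F_2$ with $\varphi(t_0)=1$, and set

$$v(t)=t+\varphi(t)x,\qquad f_{\alpha_0}(t)=\varphi(t)y,\qquad g_{\beta_0}(t)=\varphi(t)(a_{\alpha_0}+a_{\beta_0}).$$

Let all other $f_\alpha$ and $g_\alpha$ be zero. Then $fg=0$ except on the pair $\{\alpha_0,\beta_0\}$. On that pair the sign is $\psi(\varphi(t)y/v(t))$, which is $-1$ only at $t_0$. This proves (8).

Next we prove (11). Round the entries of $Y$ on and above the diagonal independently, preserving their means, and extend by symmetry. Latała's theorem [11] states that a random matrix $X$ with independent centered entries satisfies

$$\mathbf E\|X\|\le C\Big[\max_v\Big(\sum_w\mathbf EX_{vw}^2\Big)^{1/2}+\max_w\Big(\sum_v\mathbf EX_{vw}^2\Big)^{1/2}+\Big(\sum_{v,w}\mathbf EX_{vw}^4\Big)^{1/4}\Big],$$

where $C$ is an absolute constant. Applied to the two triangular parts of $A-Y$, it gives $\mathbf E\|A-Y\|=O(\kappa^{1/4}\sqrt n)$. By Markov's inequality, the norm bound in (11) holds with probability at least $1/2$. By Bernstein's inequality, each of the $kn$ row-sum bounds fails with probability at most $2\exp(-\tfrac38\log^2n)$, for large $n$. So some outcome satisfies all of them.

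## References

[1] B. Alexeev, J. Jasper, D. Mixon, Asymptotically optimal approximate Hadamard matrices, arXiv:2511.14653.

[2] L. Bowen, M. Chapman, T. Vidick, The Aldous–Lyons conjecture II: undecidability, arXiv:2501.00173.

[3] P. Cameron, J. Seidel, Quadratic forms over GF(2), Indag. Math. 35 (1973) 1–8.

[4] S. Cioabă, A. Jayarajan, M.R. Kannan, R. Roy, Maximizing the algebraic connectivity of graphs of given order and size: a proof of a conjecture of Kolokolnikov, arXiv:2608.09879.

[5] J. Dillon, Elementary Hadamard difference sets, Ph.D. thesis, University of Maryland, 1974.

[6] A. Ghosh, S. Boyd, Upper bounds on algebraic connectivity via convex optimization, Linear Algebra Appl. 418 (2006) 693–707.

[7] H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, J. Amer. Math. Soc. 24 (2011) 547–565.

[8] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, MIP\* = RE, arXiv:2001.04383.

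[9] Z. Jin, A. Milojević, I. Tomon, S. Zhang, From small eigenvalues to large cuts, and Chowla's cosine problem, arXiv:2509.03490.

[10] R. Kyng, K. Luh, Z. Song, Four deviations suffice for rank 1 matrices, Adv. Math. 375 (2020) 107366.

[11] R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. 133 (2005) 1273–1282.

[12] L.C. Lau, H. Zhou, A spectral approach to network design, arXiv:2003.07810.

[13] M. Laurent, T. Piovesan, Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone, SIAM J. Optim. 25 (2015) 2461–2493.

[14] A. Nilli, On the second eigenvalue of a graph, Discrete Math. 91 (1991) 207–210.

[15] E. Räty, B. Sudakov, I. Tomon, Positive discrepancy, MaxCut, and eigenvalues of graphs, arXiv:2311.02070.

[16] R. Raussendorf, H. Briegel, A one-way quantum computer, Phys. Rev. Lett. 86 (2001) 5188–5191.

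[17] Y. Shi, Both Toffoli and controlled-NOT need little help to do universal quantum computing, Quantum Inf. Comput. 3 (2003) 84–92.

[18] J. Sikora, A. Varvitsiotis, Linear conic formulations for two-party correlations and values of nonlocal games, Math. Program. 162 (2017) 431–463.
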